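# Event-Triggered Cooperative Output Regulation of Minimum-Phase Agents with Graph-Independent Accuracy: When Randomization Is Needed

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when event-triggered control can guarantee a prescribed tracking accuracy without knowledge of the network. The agents are unknown single-input single-output minimum-phase linear systems with positive high-frequency gains and known, uniformly bounded relative degrees. The exosystem is unknown and neutrally stable. All agents run the same protocol on a common clock, measure only the noise-free sum of their relative outputs, and exchange no messages. Input updates must be separated by a positive time, which may depend on the run. For any family of fixed leader-rooted directed graphs, the problem is shown to be solvable if and only if one of three conditions holds: the mean hitting times of the leader are bounded over the family, an upper bound on the high-frequency gains is known, or the agents hold independent random seeds whose law has no atoms. Hence no deterministic protocol of this kind works for all graphs and all gains, whereas a randomized one works with probability one.

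## 1. Introduction

Event-triggered control (ETC) began as an alternative to periodic sampling in a single feedback loop [1, 2], and was later carried over to multi-agent systems (MASs) [3]. A central goal for MASs is a *fully distributed* design, whose parameters depend neither on the number of agents nor on the spectrum of the graph. For the cooperative output regulation problem (CORP) with continuous inputs and a known exosystem, such designs exist on directed graphs [4].

A held input cannot in general cancel a sinusoid, so under ETC one asks for a prescribed accuracy. Liu and Huang [5] achieved this for minimum-phase agents, with parameters that depend on the graph and on bounds for the uncertainty. Qian and Liu [6] set out to remove both kinds of knowledge, for agents of relative degree one, undirected graphs and an unknown exosystem. Their stated error bound is, however, proportional to $N/\lambda_{\min}(H^2)$, where $N$ is the number of agents and $H$ is the grounded Laplacian. Tuning their trigger to a specified accuracy therefore still requires global information.

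The same gap appears elsewhere. Funnel coupling [7] and scale-free $\delta$-level synchronization [8] prescribe the disagreement measured by each agent, which bounds the true error only up to a factor depending on the graph. The event-based bounds in [9] also depend on the topology. Letting the funnel shrink to zero removes this factor [7], but exact regulation is in general incompatible with a positive minimum time between updates (Lemma 2 below). The number of agents can be estimated when auxiliary states are exchanged [10], but the controller of [6] uses no such exchange.

This paper asks whether the goal of [6] can be reached with the information used there. Can one protocol guarantee a prescribed bound on the true tracking errors, and a positive minimum time between updates, for every graph and arbitrarily large uncertainty?

The contributions are as follows. First, every deterministic protocol fails, whatever its order or structure, even on undirected paths of stable first-order agents (Theorem 1). Second, a protocol with private coin flips succeeds almost surely on every leader-rooted directed graph, for minimum-phase agents with different relative degrees (Theorem 2). Third, these results are sharpened to a necessary and sufficient condition (Theorem 3). In particular, a deterministic protocol can do without knowledge of the graph or without a bound on the gains, but not without both. Two further results concern the assumptions. For relative degree one, the common clock can be dropped if agents know their in-degrees and sense jumps of relative velocity (Theorem 4). If arbitrary bounded disturbances replace the exosystem, even deterministic controllers with unique identifiers fail (Theorem 5).

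These are solvability results. They assume exact measurements, and they give no uniform bound on the update rate or the settling time.

Several ingredients are borrowed. Symmetry as an obstruction in anonymous networks, and randomization as its remedy, go back to Angluin [11] and Itai and Rodeh [12]. Here the graph need not be symmetric, because the unknown gains conceal its asymmetry. The inner control loop combines funnel control [13], an input filter [14], the cascade of [15] and event-triggered sampling as in [16], and no novelty is claimed for it. Signalling through motion is known in robotics [17], and Theorem 4 uses chip-firing [18, 19].

*Notation:* $\mathbf 1$ is the all-ones vector, and inequalities between vectors or matrices are entrywise. The jump of $\varphi$ at $t$ is $\Delta\varphi(t)=\varphi(t^+)-\varphi(t^-)$. The projection of $s$ onto $[0,n]$ is $\operatorname{sat}_n(s)$.

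## 2. Problem Formulation and Preliminaries

### 2.1. Problem Formulation

The agents and the exosystem are

$$\dot x_i=A_ix_i+B_iu_i+E_iv,\qquad y_i=C_ix_i,\qquad i=1,\dots,N, \tag{1}$$

$$\dot v=Sv,\qquad y_0=Fv, \tag{2}$$

with scalar $u_i$, $y_i$ and $y_0$. All matrices and their dimensions are unknown. The tracking error is $e_i=y_i-y_0$.

A fixed directed graph $\mathcal G$ on $\{0,\dots,N\}$ has $a_{ij}=1$ if agent $i$ senses node $j\ne i$, and $a_{ij}=0$ otherwise. The in-degree of agent $i$ is $d_i=\sum_{j=0}^Na_{ij}$, and its only measurement is

$$e_{vi}=\sum_{j=0}^Na_{ij}(y_i-y_j).$$

Thus $e_v=He$, where $H\in\mathbb R^{N\times N}$ has diagonal entries $d_i$ and off-diagonal entries $-a_{ij}$. An integer $R\ge1$ is fixed throughout.

**Assumption 1.** $S$ is diagonalizable over $\mathbb C$ and its spectrum lies on the imaginary axis.

**Assumption 2.** Agent $i$ has relative degree $r_i\le R$, its high-frequency gain $b_i=C_iA_i^{r_i-1}B_i$ is positive, and

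$$\det\begin{bmatrix}sI-A_i&B_i\\ C_i&0\end{bmatrix}\ne0\qquad\text{for }\operatorname{Re}s\ge0 .$$

**Assumption 3.** Every agent is reachable from node $0$.

The setting of [6] is the case $R=1$ with undirected edges between agents.

**Definition 1 (Protocol).** Let the seeds $\omega_1,\dots,\omega_N$ be independent with a common law $\mu$ on $\mathbb R$. A protocol is a single map $\mathcal K$, used by every agent in every network, that generates

$$u_i(t)=\mathcal K\big(r_i,\ \omega_i,\ t,\ e_{vi}|_{[0,t]}\big).$$

It is *deterministic* if $\mu$ is a point mass. In a closed-loop solution, each $u_i$ must be right-continuous and piecewise constant, with finitely many jumps (*updates*) in each bounded interval.

No continuity or finite-dimensionality is required of $\mathcal K$. The strategy of [6], with the same parameters and initial controller state at every agent, is a deterministic protocol. Solutions are unique for given seeds: if the states of two solutions agree on $[0,t]$, their inputs agree at $t$ and are then held for a positive time.

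Let $\mathcal F$ be a nonempty family of graphs satisfying Assumption 3, and let $\bar b\in(0,\infty]$. Denote by $\Sigma(\mathcal F,\bar b)$ the class of all networks satisfying Assumptions 1 and 2 with $\mathcal G\in\mathcal F$ and $b_i\le\bar b$ for all $i$.

**Definition 2 (CORP with prescribed accuracy).** Given $\varepsilon>0$, $\mathcal F$, $\bar b$ and $\mu$, find a protocol such that, for every network in $\Sigma(\mathcal F,\bar b)$ and all $x_i(0)$ and $v(0)$, the following hold with probability one:

- **(P1)** the solution exists on $[0,\infty)$, and all $x_i$ and $u_i$ are bounded;
- **(P2)** the times between consecutive updates of each agent have a positive lower bound;
- **(P3)** $\limsup_{t\to\infty}|e_i(t)|\le\varepsilon$ for all $i$.

The bounds in (P1) and (P2) may depend on the network, the initial condition and the seeds. The bound in (P3) may not.

### 2.2. Preliminaries

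Under Assumption 3, $H$ is a nonsingular M-matrix, so $H^{-1}\ge0$. Define

$$\tau=H^{-1}\mathbf 1,\qquad \tau_0=0,\qquad \tau(\mathcal F)=\sup_{\mathcal G\in\mathcal F}\max_i\tau_i .$$

The number $\tau_i$ is the mean time to reach node $0$ from node $i$ for a random walk that moves to each sensed node at unit rate. At an agent where $\tau_i$ is smallest, $1=\sum_ja_{ij}(\tau_i-\tau_j)\le a_{i0}\tau_i$. Hence $\tau\ge\mathbf 1$.

A common tolerance on the measurements $e_{vi}$ can be amplified by the factor $\tau_i$ in $e_i$. The first lemma shows that this amplification disappears if each agent scales its tolerance by its own hitting time. It uses the standard fact that increasing concave functions preserve superharmonicity.

**Lemma 1.** *If $\limsup_{t\to\infty}|e_{vi}|\le\varepsilon/(1+\tau_i)^2$ for all $i$, then $\limsup_{t\to\infty}|e_i|\le\varepsilon\tau_i/(1+\tau_i)<\varepsilon$ for all $i$.*

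**Proof.** Let $\Phi(s)=\varepsilon s/(1+s)$ and $\phi_i=\Phi(\tau_i)$. Concavity and $\Phi(0)=0$ give

$$(H\phi)_i=\sum_{j=0}^Na_{ij}\big(\Phi(\tau_i)-\Phi(\tau_j)\big)\ge\Phi'(\tau_i)\sum_{j=0}^Na_{ij}(\tau_i-\tau_j)=\frac{\varepsilon}{(1+\tau_i)^2}.$$

Since $e=H^{-1}e_v$ and $H^{-1}\ge0$, it follows that $\limsup|e_i|\le(H^{-1}H\phi)_i=\phi_i$. ∎

The second lemma bounds from below the ripple caused by holding the input. The *update rate* of $u$ is $\nu=\limsup_{T\to\infty}T^{-1}\#\{\text{jumps of }u\text{ in }[0,T]\}$.

**Lemma 2.** *Let $u$ be piecewise constant with update rate $\nu<\infty$, and let*

$$\dot z=-z+u+\sin t. \tag{3}$$

*Then $\limsup_{t\to\infty}|z(t)|\ge 1/\big(90(1+\nu)^2\big)$.*

**Proof.** Infinitely many of the intervals $[k\pi-\pi/3,\ k\pi+\pi/3]$ contain at most $\pi\nu$ jumps. Otherwise the update rate would be at least $(\lfloor\pi\nu\rfloor+1)/\pi>\nu$. Put $h=1/(3(1+\nu))$. Each such interval contains a subinterval $(t-h,t+h)$ without jumps, and $|\cos t|\ge1/2$ at its midpoint.

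On this subinterval, $X(s)=z(s)+\int_t^sz$ equals an affine function minus $\cos s$. Therefore

$$X(t+h)-2X(t)+X(t-h)=2(1-\cos h)\cos t .$$

In absolute value, the left side is at most $(4+2h)\max_{[t-h,t+h]}|z|$, and the right side is at least $0.49h^2$. As $h\le1/3$, this maximum is at least $h^2/10$. ∎

## 3. Main Results

### 3.1. A Lower Bound for Agents with Equal Seeds

To each graph $\mathcal G$ associate the *test network*

$$\dot y_i=-y_i+\tau_i\,(u_i+\sin t),\qquad y_i(0)=0,\qquad y_0=0. \tag{4}$$

It satisfies Assumptions 1 and 2 with $r_i=1$ and $b_i=\tau_i$. The gains are chosen so that every agent observes exactly what a lone follower would observe.

**Theorem 1.** *Fix a protocol and a seed value $\omega$, and let $\mathcal G$ satisfy Assumption 3. Suppose that all agents of (4) have seed $\omega$ and that the solution exists on $[0,\infty)$. Then all agents apply the same input $u$, and $u$ does not depend on $\mathcal G$. If its update rate $\nu$ is finite, then*

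$$\limsup_{t\to\infty}|e_i(t)|\ge\frac{\tau_i}{90(1+\nu)^2},\qquad i=1,\dots,N. \tag{5}$$

**Proof.** Let $t^*$ be the supremum of the times $t$ such that, on $[0,t]$, the ratios $y_i/\tau_i$ all equal one function $z$. Suppose $t^*<\infty$. By continuity $y=\tau z$ on $[0,t^*]$, and hence

$$e_v=H\tau z=\mathbf 1z\qquad\text{on }[0,t^*].$$

All agents then have the same measurement history, so the values $u_i(t^*)$ coincide. These values are held on some interval $[t^*,t^*+\delta)$, where all the ratios solve (3) with the same input and the same initial value. This contradicts the definition of $t^*$.

Thus $e=\tau z$ for all time, and $z$ solves (3) with $u(t)=\mathcal K(1,\omega,t,z|_{[0,t]})$. This scalar closed loop does not involve $\mathcal G$ and has a unique solution. Lemma 2 now gives (5). ∎

**Remark 1.** Theorem 1 is a worst-case statement. It makes no claim about generic gains and initial states. Its proof remains valid if the exosystem is known. It also remains valid if $\mathcal K$ may use $d_i$, for graphs in which all in-degrees equal one fixed number. It does not cover agents that have distinct labels, measure their own outputs, or know which neighbor is the leader.

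### 3.2. The Control Law and the Triggering Mechanism

Let $\alpha(s)=s/(1-|s|)$ for $|s|<1$, so that $\alpha'=(1+|\alpha|)^2$. Agent $i$ runs

$$\begin{aligned}
\dot\rho_i&=-\rho_i+\beta_i, & \sigma_{i,1}&=\alpha(e_{vi}/\rho_i),\\
\dot\xi_{i,l}&=-\xi_{i,l}+\xi_{i,l+1},\qquad & \sigma_{i,l+1}&=\alpha(\xi_{i,l}+\sigma_{i,l}),\qquad 1\le l<r_i,
\end{aligned} \tag{6}$$

where $\xi_{i,r_i}$ stands for $u_i$. The initial values are $\rho_i(0)=1+|e_{vi}(0)|$ and $\xi_{i,l}(0)=-\sigma_{i,l}(0)$ for $l<r_i$. The second line of (6) is absent when $r_i=1$. With $t_0^i=0$, the input and the triggering instants are

$$u_i(t)=-\sigma_{i,r_i}(t_k^i)+\pi_i(t),\qquad t\in[t_k^i,t_{k+1}^i), \tag{7}$$

$$t_{k+1}^i=\inf\big\{t>t_k^i:\ |\sigma_{i,r_i}(t)-\sigma_{i,r_i}(t_k^i)|\ge\vartheta_i(t)\big\}. \tag{8}$$

The *tolerance* $\beta_i$ and the *probe* $\pi_i$ are piecewise constant, and the *threshold* $\vartheta_i$ is continuous between triggering instants. All three will be chosen later, so the next lemma records how the bounds depend on them.

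**Lemma 3.** *Let Assumptions 1–3 hold. There is a constant $c$, depending only on the network, the initial condition and $\varepsilon$, with the following property. Let $\Lambda\ge1$ and $T\le\infty$. Suppose that on $[0,T)$, for as long as the solution exists,*

$$\Lambda^{-1}\le\beta_i\le\varepsilon,\qquad|\pi_i|\le\Lambda,\qquad\Lambda^{-1}\le\vartheta_i\le\Lambda\qquad\text{for all }i. \tag{9}$$

*Then the solution of (1), (2), (6)–(8) exists up to time $T$ and satisfies $|e_{vi}|<\rho_i$. Moreover, all $x_i$, $u_i$, $\xi_{i,l}$, $\sigma_{i,l}$ and $\dot\sigma_{i,l}$ are bounded on $[0,T)$ by $c\Lambda^c$.*

**Proof.** Work on the maximal initial subinterval on which all arguments of $\alpha$ lie in $(-1,1)$ and the triggering instants do not accumulate. The constant $c$ may increase from line to line. By (6)–(9),

$$\Lambda^{-1}\le\rho_i\le c,\qquad|\dot\rho_i|\le c,\qquad|\xi_{i,l}+\sigma_{i,l}|\le2\Lambda\quad(1\le l\le r_i). \tag{10}$$

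Since $|e_{vi}|<\rho_i$, $e=H^{-1}e_v$ and $v$ is bounded, also $|y_i|\le c$.

*Step 1: reduction to relative degree one.* Drop the index $i$ and put

$$\bar x=x-\sum_{l=1}^{r-1}(A+I)^{r-1-l}B\,\xi_l,\qquad\bar B=(A+I)^{r-1}B .$$

A telescoping sum gives $\dot{\bar x}=A\bar x+\bar B\xi_1+Ev$. Since $CA^jB=0$ for $j<r-1$, one has $y=C\bar x$ and $C\bar B=b$. The identity $(sI-A)^{-1}(A+I)=(s+1)(sI-A)^{-1}-I$ yields

$$C(sI-A)^{-1}\bar B=(s+1)^{r-1}C(sI-A)^{-1}B .$$

Replacing $B$ by $\bar B$ thus multiplies the determinant in Assumption 2 by $(s+1)^{r-1}$. So $(A,\bar B,C)$ is minimum phase with relative degree one. In its normal form, the state consists of $y$ and the state of a Hurwitz system driven by $y$ and $v$. Hence $\|\bar x\|\le c$ and $|\dot e_i-b_i\xi_{i,1}|\le c$.

Let $\Gamma=\operatorname{diag}(b_1,\dots,b_N)$ and $\sigma_1=(\sigma_{1,1},\dots,\sigma_{N,1})^{\mathrm T}$. By (10),

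$$\dot e_v=-H\Gamma\sigma_1+g,\qquad|g_i|+|\dot\rho_i|\le c\Lambda. \tag{11}$$

*Step 2: the first stage.* With $c$ as in (11), set $M=1+c\Lambda+\max_ib_i|\sigma_{i,1}(0)|/\tau_i$. Suppose that $\max_jb_j|\sigma_{j,1}|/\tau_j$ first reaches $M$ at time $t^*$, at the index $i$. Assume $\sigma_{i,1}(t^*)>0$, the other case being symmetric. The off-diagonal entries of $H$ are nonpositive, so at $t^*$

$$(H\Gamma\sigma_1)_i\ge M(H\tau)_i=M .$$

By (11), the left derivative of $e_{vi}/\rho_i$ at $t^*$ is at most $(c\Lambda-M)/\rho_i<0$. Then $\sigma_{i,1}$ was larger just before $t^*$, a contradiction. Therefore $|\sigma_{i,1}|\le c\Lambda$ for all $i$, and

$$|\dot\sigma_{i,1}|\le(1+|\sigma_{i,1}|)^2\,\frac{|\dot e_{vi}|+|\dot\rho_i|}{\rho_i}\le c\Lambda^4 .$$

*Step 3: the remaining stages.* Suppose that $\sigma_{i,l}$ and $\dot\sigma_{i,l}$ are bounded by $c\Lambda^c$ for some $l<r_i$. The variable $s=\xi_{i,l}+\sigma_{i,l}$ satisfies $s(0)=0$ and

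$$\dot s=-\alpha(s)+\big[(\xi_{i,l+1}+\sigma_{i,l+1})-\xi_{i,l}+\dot\sigma_{i,l}\big].$$

By (10), the bracket is bounded by some $Q\le c\Lambda^c$. Hence $|\sigma_{i,l+1}|=|\alpha(s)|\le Q$ and $|\dot\sigma_{i,l+1}|\le2Q(1+Q)^2$. Induction bounds all stages. The bounds on $\xi_{i,l}$, $u_i$ and $x_i$ follow from (10) and Step 1.

The arguments of $\alpha$ thus stay away from $\pm1$, and consecutive triggering instants of an agent are at least $1/(c\Lambda^{c+1})$ apart. So the solution continues up to time $T$. ∎

### 3.3. Learning the Hitting Times

By Lemmas 1 and 3, agent $i$ needs only an upper estimate of $\tau_i$. It obtains one from two experiments. In the first, all agents step their inputs by amounts $p_i$, and the resulting jumps in the derivatives of $e_v$ reveal $H\Gamma p$. Driving this vector to $\mathbf 1$ gives $p_i=\tau_i/b_i$. In the second, steps with random signs separate an agent's own effect from that of its neighbors, which reveals $d_ib_i$.

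Triggered updates must not interfere with these steps. For this purpose all agents use the threshold

$$\vartheta_i(t)=\vartheta(t)=2+\operatorname{sgn}(\sin2\pi t)\,|\sin2\pi t|^{1/2}, \tag{12}$$

which rises with infinite slope at every integer.

Round $n\ge1$ is the interval $[4Rn,\,4R(n+1))$. Put $T_{n,q}=4(Rn+q-1)$ for $q=1,\dots,R$, and let $\chi_i^n\in\{-1,1\}$ be independent fair coins. Before round $1$, take $\beta_i=\varepsilon$ and $\pi_i=0$. During round $n$, take

$$\beta_i=\frac{\varepsilon}{(1+\hat\tau_i^n)^2},\qquad
\pi_i(t)=\begin{cases}p_i^n,&t-T_{n,r_i}\in[0,1),\\ \chi_i^n,&t-T_{n,r_i}\in[2,3),\\ 0,&\text{otherwise.}\end{cases} \tag{13}$$

With $h=2^{-n}/R$, define

$$D_q^n\varphi(T)=h^{-q}\sum_{l=0}^q(-1)^l\binom ql\big[\varphi(T+(q-l)h)-\varphi(T-lh)\big].$$

This is the forward difference quotient of order $q$ minus the backward one. From finitely many values of its own measurement, agent $i$ computes

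$$Y_i^n=\sum_{q=1}^RD_q^ne_{vi}(T_{n,q}),\qquad Z_i^n=\chi_i^n\,D_{r_i}^ne_{vi}(T_{n,r_i}+2). \tag{14}$$

Starting from $p_i^1=1$ and $\hat\tau_i^1=0$, it ends round $n$ by setting

$$\begin{aligned}
p_i^{n+1}&=\operatorname{sat}_{n+1}\big(p_i^n+n^{-1/2}(1-Y_i^n)\big),\\
\hat b_i^n&=\frac1n\sum_{l=1}^nZ_i^l,\qquad\hat\tau_i^{n+1}=\operatorname{sat}_{n+1}\big(\hat b_i^n\,p_i^{n+1}\big).
\end{aligned} \tag{15}$$

The only design data are $\varepsilon$, $R$ and the agent's own relative degree.

**Theorem 2.** *Under Assumptions 1–3, for every initial condition, the protocol (6)–(8), (12)–(15) satisfies (P1)–(P3) with probability one. Moreover, with probability one the variables $\rho_i$, $\xi_{i,l}$ and $\sigma_{i,l}$ are bounded, and*

$$p_i^n\to\tau_i/b_i,\qquad\hat b_i^n\to d_ib_i,\qquad\hat\tau_i^n\to d_i\tau_i .$$

**Proof.** Steps 1–4 hold for every sequence of coins.

*Step 1: polynomial bounds.* Because of the saturations, (9) holds until the end of round $n$ with $\Lambda=(1+1/\varepsilon)(n+1)^2$. By Lemma 3 the solution exists for all time. Until the end of round $n$, the signals listed in that lemma are bounded by a number $L_n\ge1$ that grows at most polynomially in $n$.

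*Step 2: no triggering near integers.* Let $T$ be a positive integer. Suppose that $|\dot\sigma_{i,r_i}|\le L$ within distance $1/8$ of $T$, and put $\delta(L)=\min\{1/8,\ 1/(4L^2)\}$. For $0<|t-T|<\delta(L)$,

$$\dot\vartheta(t)=\frac{\pi\cos2\pi t}{|\sin2\pi t|^{1/2}}\ge\frac1{2|t-T|^{1/2}}\ge L .$$

Hence the continuous function $|\sigma_{i,r_i}(t)-\sigma_{i,r_i}(t_k^i)|-\vartheta(t)$ is nonincreasing for $|t-T|<\delta(L)$. By (8) it is negative just before $t_{k+1}^i$ and zero at $t_{k+1}^i$. Consequently no triggering instant of agent $i$ is closer to $T$ than $\delta(L)$.

*Step 3: the measurements.* For large $n$ one has $2^{-n}<\delta(L_n)$. Let $T$ be $T_{n,q}$ or $T_{n,q}+2$. By Step 2, every input is constant on $[T-2^{-n},T)$ and on $[T,T+2^{-n}]$. On each of these intervals $e_{vi}$ is smooth, and by (1) and (2) its derivatives up to order $R+1$ are $O(L_n)$. The mean value theorem for finite differences gives

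$$D_q^ne_{vi}(T)=\Delta e_{vi}^{(q)}(T)+O(2^{-n}L_n).$$

Only agents with $r_j=q$ change their inputs at $T$. For them $\Delta y_j^{(q)}(T)=b_j\Delta u_j(T)$, and all other outputs are smooth at $T$. Since $2^{-n}L_n\to0$, (14) becomes

$$Y^n=H\Gamma p^n+o(1),\qquad Z_i^n=d_ib_i-\sum_{j\ge1:\ r_j=r_i}a_{ij}b_j\chi_i^n\chi_j^n+o(1). \tag{16}$$

*Step 4: convergence of $p^n$.* Put $p^*=\Gamma^{-1}\tau$, $\gamma_n=n^{-1/2}$ and $\kappa=1/\max_ip_i^*$. Then $H\Gamma p^*=\mathbf 1$. For large $n$ the matrix $I-\gamma_nH\Gamma$ is nonnegative, and

$$(I-\gamma_nH\Gamma)p^*=p^*-\gamma_n\mathbf 1\le(1-\kappa\gamma_n)p^* .$$

For large $n$ also $p_i^*\in[0,n+1]$, so the saturation does not increase the distance to $p_i^*$. By (15) and (16), the quantity $W_n=\max_i|p_i^n-p_i^*|/p_i^*$ satisfies

$$W_{n+1}\le(1-\kappa\gamma_n)W_n+o(\gamma_n).$$

Since $\sum\gamma_n=\infty$, it follows that $W_n\to0$.

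*Step 5: conclusion.* For $i\ne j$, the products $\chi_i^n\chi_j^n$, $n\ge1$, are independent fair signs. By (16) and the strong law of large numbers, $\hat b_i^n\to d_ib_i$ almost surely. Hence $\hat\tau_i^n\to d_i\tau_i$.

On this event the probes are bounded and the tolerances are bounded away from zero. Lemma 3 now applies with $T=\infty$ and a constant $\Lambda$. This proves (P1) and the boundedness of the controller variables, and it gives a constant $L$ with $|\dot\sigma_{i,r_i}|\le L$ for all time.

Since $\vartheta\ge1$, the triggering instants of an agent are at least $1/L$ apart. By Step 2 they are at least $\delta(L)$ away from the positive integers, which are the only other possible update times. This proves (P2).

Finally, $|e_{vi}|<\rho_i\to\varepsilon/(1+d_i\tau_i)^2$ and $d_i\ge1$, so Lemma 1 gives (P3). ∎

**Remark 2.** The coins are used only to make $\chi_i^n\chi_j^n$ average to zero for neighboring agents. If neighbors carry distinct labels $\ell_i\in\mathbb N$, the deterministic choice $\chi_i^n=(-1)^{\lfloor n/2^{\ell_i}\rfloor}$ serves equally well.

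The solvability condition can now be stated.

**Theorem 3.** *For every $\varepsilon>0$, the problem of Definition 2 is solvable if and only if at least one of the following holds:*

- *(a) $\tau(\mathcal F)<\infty$;*
- *(b) $\bar b<\infty$;*
- *(c) $\mu$ has no atoms.*

**Proof.** *Sufficiency.* In case (a), use (6)–(8) with $\pi_i=0$, $\vartheta_i=1$ and $\beta_i=\varepsilon/\tau(\mathcal F)$. Lemma 3 gives (P1) and (P2), and $H^{-1}\ge0$ gives $\limsup|e_i|\le\varepsilon\tau_i/\tau(\mathcal F)\le\varepsilon$.

In case (b), use the protocol of Theorem 2 with $\chi_i^n=0$ and with $\bar b$ in place of $\hat b_i^n$. Steps 1–4 are unchanged, so $\hat\tau_i^n\to\bar b\tau_i/b_i\ge\tau_i$. Properties (P1)–(P3) follow as in Step 5.

In case (c), the distribution function of $\mu$ maps $\omega_i$ to a uniform variable on $[0,1]$. Its binary digits supply the coins, and Theorem 2 applies.

*Necessity.* Suppose that $\tau(\mathcal F)=\bar b=\infty$, that $\omega$ is an atom of $\mu$, and that some protocol solves the problem. For each $\mathcal G\in\mathcal F$, the test network (4) belongs to $\Sigma(\mathcal F,\infty)$. All its seeds equal $\omega$ with positive probability, so (P1)–(P3) hold for these seeds. By Theorem 1 the common input is the same for all $\mathcal G$, and by (P2) its update rate $\nu$ is finite. Then (P3) and (5) give $\tau(\mathcal F)\le90\varepsilon(1+\nu)^2<\infty$, a contradiction. ∎

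**Remark 3.** The shrinking windows in (14) require exact measurements. No protocol can give graph-independent accuracy under a fixed sensor bias. Indeed, for $\dot y_i=u_i$, a bias $\eta$ in every $e_{vi}$ cannot be distinguished from a shift of $e$ by $\eta\tau$.

### 3.4. The Roles of the Clock and the Exosystem

For relative degree one, the common clock and the perpetual probing can be exchanged for more local information. Suppose that agent $i$ knows $d_i$ and observes the jumps of $\dot e_{vi}$. It runs (6)–(8) with the following rules, all random draws being independent.

1. Set $\hat b_i=1$ until the first update of $u_i$. At that update, fix $\hat b_i=\Delta\dot e_{vi}/(d_i\Delta u_i)$.
2. At each $t_k^i$, after applying rule 1, draw a constant threshold uniformly from $[1/(2\hat b_i),\,1/\hat b_i]$.
3. Let $n_i$ count the agent's own updates with $|\Delta\dot e_{vi}|>3d_i/2$. Let $m_i$ count the instants with $|\Delta\dot e_{vi}|>3/2$ at which it does not update. Set $\beta_i=\varepsilon/(1+n_i)^2$.
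4. Whenever $d_in_i\le m_i$ and no timer is running, start a timer whose random duration has a density. When it expires, change $\pi_i$ by $\pm2/\hat b_i$, with alternating signs and $\pi_i(0)=0$.

The densities may differ between agents, so the timers need not be synchronized or accurate.

**Theorem 4.** *Under Assumptions 1–3 with $R=1$, rules 1–4 give (P1)–(P3) with probability one, and each $\pi_i$ changes only finitely often.*

**Proof.** Almost surely no two updates coincide. To see this, condition on the history up to the latest update in the network. Until the next update, all signals are then determined. The pending thresholds and timer durations are conditionally independent, each with its original law restricted to the values not yet reached, so each has a density. Different values of a threshold are first reached at different times. The candidate times for the next update are therefore independent and have no finite atoms, and the claim follows by induction over the updates.

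At an update of agent $j$, one thus has $\Delta\dot e_{vj}=d_jb_j\Delta u_j$ and $\Delta\dot e_{vi}=-a_{ij}b_j\Delta u_j$ for $i\ne j$. Hence rule 1 gives $\hat b_i=b_i$. Call an update of agent $j$ *large* if $b_j|\Delta u_j|>3/2$. Then $n_j$ counts the large updates of agent $j$, and $d_in_i-m_i=(Hn)_i$.

Among the triggered updates of an agent, only the first can be large. Every change of $\pi_i$ after the first is large. The number $(Hn)_i$ increases only at large updates of agent $i$, by $d_i$ each time. It is nonpositive whenever a timer starts, in particular at $t=0$. Since the latest such start, agent $i$ has made at most two large updates. Hence $Hn\le2d$ with $d=(d_1,\dots,d_N)^{\mathrm T}$, and so $n\le2H^{-1}d$ at all times.

It follows that $\pi_i$ and $\beta_i$ change finitely often and that (9) holds with a constant $\Lambda$. Lemma 3 gives (P1) and a uniform separation of the triggering instants. Finitely many further updates do not affect (P2).

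Eventually $n$ is constant and no timer runs. By rule 4 this means $Hn\ge\mathbf 1$, so $n\ge\tau$. Lemma 1 gives (P3). ∎

Neither protocol contains an internal model. Both use the fact that exogenous signals are too smooth to imitate a step of an input. The last result shows that, for deterministic controllers, some such regularity is needed even with the labels of Remark 2.

**Theorem 5.** *Consider the undirected paths $1-2-\cdots-N$, $N\ge2$, in which only agent $N$ senses the leader. Let $y_0=0$ and $\dot y_i=-y_i+u_i+w_i$. Let each agent use its own deterministic causal map from $e_{vi}$ to $u_i$, where the map of agent $1$ does not depend on $N$. Then (P1)–(P3) cannot hold for all $N$, all initial states and all bounded piecewise continuous $w_i$.*

**Proof.** Suppose that they hold. For $N=2$, take one solution with $w=(0,0)$ and one with $w=(\sin t,0)$. Denote the two resulting pairs $(e_{v1},u_1)$ by $(z^a,u^a)$ and $(z^b,u^b)$. The difference $z=z^b-z^a$ solves (3) with an input of finite update rate. By Lemma 2, $\limsup|z|>0$.

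For any $N$, take a solution with $w=0$ and replace the first components of $(e_v,u)$ by $(z^a,u^a)$. From the modified signals define $y=H^{-1}e_v$ and $w=\dot y+y-u$. By (P1), this $w$ is bounded and piecewise continuous. Each input is still the response of its agent's map to that agent's measurement, so the modified signals form a closed-loop solution. The same construction applies to $(z^b,u^b)$.

The first column of $H^{-1}$ is $(N,N-1,\dots,1)^{\mathrm T}$. The errors $e_1$ in the two solutions therefore differ by $Nz$. By (P3), $N\limsup|z|\le2\varepsilon$ for every $N$, a contradiction. ∎

## 4. An Example

Consider the test network (4) on the directed path $0\to1\to\cdots\to N$. Here $d_i=1$ and $b_i=\tau_i=i$. Under a deterministic protocol all agents record the same measurement, while $e_N=Ne_1$.

Under the protocol of Theorem 2, the first experiment gives $p_i^n\to1$ for every agent, so it reveals nothing about position. The second gives, for $i\ge2$,

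$$Z_i^n=i-(i-1)\chi_i^n\chi_{i-1}^n+o(1).$$

With shared coins this would tend to $1$ for every $i$. With private coins its average tends to $i$, and then $\rho_i\to\varepsilon/(1+i)^2$. Since $e_i=\sum_{j\le i}e_{vj}$, almost surely

$$\limsup_{t\to\infty}|e_i(t)|\le(\pi^2/6-1)\,\varepsilon<0.65\,\varepsilon$$

for every length of the path.

Two other graphs show the reach of Theorem 1. On an undirected path with both ends attached to the leader, $d_i=2$ and $\tau_i=i(N+1-i)/2$. The obstruction thus occurs within the assumptions of [6], even when in-degrees are known.

Next, add to the directed path the edges $N\to i$ for $1\le i<N$. The differences $\delta_i=\tau_N-\tau_i$ satisfy $\delta_{N-1}=1$ and $\delta_{i-1}=2\delta_i+1$, so $\tau_N=2^N-1$. Suppose that a deterministic protocol achieves accuracy $\varepsilon$ for all gains on all leader-rooted graphs with at most $N$ agents. By Theorem 1, its update rate satisfies

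$$\nu\ge\sqrt{\frac{2^N-1}{90\,\varepsilon}}-1,$$

even when it controls only the single follower (3). A known bound on the network size therefore restores deterministic solvability, but at an exponential cost. The protocol of Theorem 2 contains no such bound, so its update rate on that follower is independent of $N$.

## 5. Conclusions

A necessary and sufficient condition has been obtained for event-triggered cooperative output regulation with prescribed accuracy, for minimum-phase agents that run one protocol on a common clock and use only exact relative outputs. When neither the hitting times nor the gains are bounded, private randomness without atoms is both necessary and sufficient. It remains open whether the update rate, as well as the accuracy, can be made independent of the graph.
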